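# The convergence rate of fused group estimators with a diverging number of groups: a counterexample and a short proof of the corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ciuperca, Maciak and Wahl (2019) state that the fused group quantile estimator converges in the $L_1$ norm at nearly the parametric rate, even when the number $g$ of groups is proportional to the sample size $n$. This statement is false, so it cannot be proved at its stated strength. We give a three-line counterexample and then a short, self-contained proof of a corrected theorem. With tuning parameter $\lambda_n$ and a bounded number of true changes, the correct $L_1$ rate is $\lambda_n\sqrt g+g/(\sqrt n+n\lambda_n)$, provided that this quantity tends to zero. A matching lower bound shows that the corrected theorem covers every choice of dimension, tuning parameter and rate for which the original statement is true. The adaptive and least squares estimators are also treated.

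## 1 Introduction

This paper concerns a linear model whose coefficients form $g$ ordered groups, most of which coincide with their predecessor. The fused penalty of Tibshirani et al. (2005) is designed for such a structure. Ciuperca (2017) studied its grouped quantile version for $g=O(n^c)$ with $c<1$. Ciuperca, Maciak and Wahl (2019), referred to below as CMW, allow $g$ to be of order $n$. Their main result, Theorem 3.3 of the arXiv version, asserts that the $L_1$ error is $O_{\mathbb P}(b_n)$ whenever $b_n\to0$, $\sqrt n\,b_n\to\infty$ and $\lambda_n=o(b_n)$.

Under these hypotheses the estimator need not even be consistent in $L_1$. We therefore do not prove the theorem as stated. We prove instead that its conclusion holds for all the models it covers if and only if
$$\lambda_n\sqrt g+\frac{g}{\sqrt n+n\lambda_n}=O(b_n).$$
For bounded $g$, this condition follows from the hypotheses of CMW.

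The closest earlier results concern other designs, losses or penalties. For the identity design, Madrid Padilla and Chatterjee (2020) bound the risk of the quantile fused lasso through local Rademacher and Gaussian widths. For the same design, Zhang and Chatterjee (2022) test the subgradient condition on intervals and obtain pointwise bounds. These contain, as ours do, a term proportional and a term inversely proportional to the tuning parameter. Wang et al. (2022) treat general designs with the least squares loss. Belloni and Chernozhukov (2011) treat the quantile loss with the lasso penalty, using chaining and contraction. We know of no earlier correction of CMW and no earlier statement of the condition above.

Our upper bound uses no chaining, peeling, concentration inequality or central limit theorem. Its ingredients are known, and each is proved here in the form needed:

- localization by convexity, as in Hjort and Pollard (1993) and van de Geer (2008);
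- symmetrization and contraction (Ledoux and Talagrand, 1991), with the two-point proof found in Meir and Zhang (2003);
- a negative quadratic term kept inside the supremum, the "offset" of Liang, Rakhlin and Sridharan (2015), see also Vijaykumar (2021);
- soft thresholding of Haar coefficients under a total variation bound, in the spirit of Donoho and Johnstone (1998).

Section 2 fixes the model and the assumptions. Section 3 states the counterexample and the corrected results. Section 4 works out particular cases, and Section 5 contains all proofs.

## 2 Model

Limits are taken as $n\to\infty$, and $C$ is a constant independent of $n$ that may change from line to line. We write $\mathbf 1$ for a vector of ones and $e_j$ for a coordinate vector. The observations are
$$Y_i=x_i^\top\beta^0+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$
with deterministic $x_i\in\mathbb R^r$, where $r=gp\le n$. The group size $p$ is fixed, while $g\ge2$ may depend on $n$. A vector $\beta\in\mathbb R^r$ is split into groups $\beta_1,\dots,\beta_g\in\mathbb R^p$. For a fixed $q\ge1$, put
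$$T(\beta)=\sum_{j=2}^g\|\beta_j-\beta_{j-1}\|_q,\qquad \mathcal B^0=\{j\ge 2:\beta^0_j\ne\beta^0_{j-1}\},\qquad s=|\mathcal B^0|.$$
As in CMW, $(b_n)$ is a deterministic sequence with
$$b_n\to0,\qquad \sqrt n\,b_n\to\infty. \tag{2}$$

**Assumptions.** The conditions on the design are those of CMW.

**(A1)** $\max_i\|x_i\|_\infty\le C_0$ for a constant $C_0$.

**(A2)** The eigenvalues of $n^{-1}\sum_ix_ix_i^\top$ lie in a fixed interval $[m_0,M_0]$ with $m_0>0$.

**Example.** The $N\times N$ Hartley matrix $H_N$ has the entries
$$(H_N)_{lj}=\cos\frac{2\pi(l-1)(j-1)}{N}+\sin\frac{2\pi(l-1)(j-1)}{N}.$$
It is symmetric, its entries are bounded by $\sqrt2$, and its first row is $\mathbf 1^\top$. The identity $(\cos a+\sin a)(\cos b+\sin b)=\cos(a-b)+\sin(a+b)$ gives
$$H_N^\top H_N=NI,\qquad H_N\mathbf 1=Ne_1. \tag{3}$$
Hence the design matrix $H_n$ satisfies (A1) and (A2), with $p=1$ and $g=n$.

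## 3 Estimation methods

We take the quantile loss first and the least squares loss afterwards. All criteria are convex and, by (A2), coercive, so minimizers exist. The results apply to any measurable choice of minimizer.

### 3.1 Quantile loss function

CMW impose the following condition on the errors.

**(A3)** The $\varepsilon_i$ are i.i.d. with distribution function $F$, and $F(0)=\tau\in(0,1)$. They have a compactly supported density which, near zero, is continuous and positive and has a bounded derivative.

Our negative results are proved under (A3). The upper bounds use only the following consequence, which also allows Gaussian and Cauchy errors.

**(A3′)** The $\varepsilon_i$ are i.i.d., $F(0)=\tau$, and the density is at least $f_0>0$ on some interval $[-\kappa,\kappa]$.

Let $\rho_\tau(y)=y(\tau-1_{\{y<0\}})$ and $\lambda_n>0$. The fused group quantile estimator $\widehat\beta$ minimizes
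$$Q_n(\beta)=\sum_{i=1}^n\rho_\tau(Y_i-x_i^\top\beta)+n\lambda_nT(\beta).$$
A *weighted* estimator uses $\sum_j\omega_j\|\beta_j-\beta_{j-1}\|_q$ in place of $T(\beta)$, with weights $\omega_j\ge0$ that may depend on the data. The adaptive estimator of CMW has the weights
$$\omega_j=1\Big/\max\Big(n^{-1/2},\ \sum_{k=1}^p|\widehat\beta_{j,k}-\widehat\beta_{j-1,k}|^\gamma\Big),\qquad\gamma>0.$$

Theorem 3.3 of CMW claims that (A1)–(A3), (2), bounded $s$ and $\lambda_n/b_n\to0$ imply
$$\|\widehat\beta-\beta^0\|_1=O_{\mathbb P}(b_n). \tag{4}$$

**Theorem 3.1.** *Let $p=1$, $g=n$, and let the design matrix be $H_n$. For every $\beta^0$ and every $\lambda_n$,*
$$\|\widehat\beta-\beta^0\|_1\ge|\varepsilon_1|.$$
*The same holds with arbitrary weights, and with the squared loss in place of $\rho_\tau$.*

Under (A3), $\varepsilon_1$ has a fixed continuous law, so (4) fails for every $b_n\to0$. The example also refutes Lemmas 3.1 and 3.10 of CMW (take zero weights) and their Theorems 3.7, 3.11 and 3.13.

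**Remark 3.2.** The argument in CMW bounds $n^{-1}\sum_i(x_i^\top u)^2$ from below by a constant when $\|u\|_1=1$. Under (A2) this quantity is of order $\|u\|_2^2$, which can equal $1/r$. In addition, stochastic bounds derived for one fixed $u$ are applied to all $u$ at once.

The corrected theorem rests on two lemmas. Put
$$\ell(e,t)=\rho_\tau(e-t)-\rho_\tau(e),\qquad \varphi(t)=\mathbb E\,\ell(\varepsilon_1,t).$$
The first lemma replaces the centred quantile process by a linear one.

**Lemma 3.3.** *Let $\Phi$ be a deterministic continuous function on a compact set $\mathcal K\subset\mathbb R^r$, and let $\sigma_1,\dots,\sigma_n$ be independent uniform random signs. Then*
$$\mathbb E\sup_{u\in\mathcal K}\Big\{\Phi(u)+\sum_i\big[\varphi(x_i^\top u)-\ell(\varepsilon_i,x_i^\top u)\big]\Big\}\le\mathbb E\sup_{u\in\mathcal K}\Big\{\Phi(u)+\sum_i\sigma_ix_i^\top u\Big\}.$$

The second lemma bounds the linear process.

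**Lemma 3.4.** *Assume (A2) and fix $c>0$. Let $\xi=n^{-1}\sum_i\sigma_ix_i$, where the $\sigma_i$ are i.i.d. and centred with finite variance. For $\lambda\ge0$, put*
$$S(\lambda)=\mathbb E\sup_{u\in\mathbb R^r}\big\{\xi^\top u-\lambda T(u)-c\|u\|_2^2\big\}.$$
*Then, with $C$ independent of $\lambda$:*

*(i) $S(\lambda)\le Cg/n$;*

*(ii) if $\mathbb E\sigma_1^6<\infty$, then $S(\lambda)\le C/n+Cg/(n+n^2\lambda^2)$.*

Part (i) takes one line. It is all that the next theorem needs when $g$ is bounded or $\lambda_n=O(n^{-1/2})$, which includes the tuning parameters used in CMW.

**Theorem 3.5.** *Assume (A1), (A2) and (A3′), and put*
$$a_n=\lambda_n\sqrt s+\frac1{\sqrt n}+\frac{\sqrt g}{\sqrt n+n\lambda_n}.$$
*If $\sqrt g\,a_n\to0$, then*
$$\|\widehat\beta-\beta^0\|_2=O_{\mathbb P}(a_n),\qquad\|\widehat\beta-\beta^0\|_1=O_{\mathbb P}(\sqrt g\,a_n).$$

Here $s$ may grow with $n$. For bounded $s$, the theorem gives (4) in exactly the range where (4) is true.

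**Theorem 3.6.** *Fix $\tau$ and sequences $g=g_n$, $\lambda_n>0$ and $b_n$, the last satisfying (2). Put*
$$d_n=\lambda_n\sqrt g+\frac g{\sqrt n+n\lambda_n}.$$

*(i) If $d_n=O(b_n)$, then (4) holds in every model satisfying (A1)–(A3) with bounded $s$, for all $p$ and $q$.*

*(ii) If (4) holds in every model satisfying (A1)–(A3) with $p=1$ and $s\le1$, then $d_n=O(b_n)$.*

Part (ii) concerns the whole class of models, and a particular model may allow a faster rate. It plays no role in the proof of the upper bounds.

The proof of Theorem 3.5 also handles random weights.

**Corollary 3.7.** *Assume (A1), (A2), (A3′) and $\max_{j\in\mathcal B^0}\omega_j=O_{\mathbb P}(1)$. The $L_1$ error of the weighted estimator is $O_{\mathbb P}(g/\sqrt n+\lambda_n\sqrt{gs})$, provided that this rate tends to zero.*

The adaptive weights of CMW satisfy the hypothesis if the true jumps are bounded away from zero and the initial estimator falls under Theorem 3.5.

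CMW also bound the number of falsely detected changes. For the quantile estimators, these bounds fail too. Let $\tau_*=\min(\tau,1-\tau)$.

**Theorem 3.8.** *In the model of Theorem 3.1, assume (A3) and $n\lambda_n\max_j\omega_j\le\tau_*/4$. Then, almost surely, all $n-1$ successive differences of the weighted quantile estimator are nonzero.*

Take $\beta^0=0$ and $b_n=(n^{-1}\log n)^{1/2}$. With unit weights and $\lambda_n=\tau_*/(4n)$, Theorem 3.4 of CMW would allow only $O(\sqrt{n\log n})$ false changes. Their Theorem 3.8 would give the same bound for $\gamma=2$ and $\lambda_n=\tau_*/(4n^{3/2})$. The adaptive weights are at most $\sqrt n$, so the actual number is $n-1$ in both cases.

**Remark 3.9.** We give no replacement for these counting bounds, but $\mathcal B^0$ can be recovered by thresholding. In the setting of Theorem 3.5, suppose that $t_n/a_n\to\infty$ and that every true jump has $L_q$ norm at least $2t_n$. Each difference is estimated with error at most $2\sqrt p\,\|\widehat\beta-\beta^0\|_2=o_{\mathbb P}(t_n)$. Hence $\{j:\|\widehat\beta_j-\widehat\beta_{j-1}\|_q>t_n\}=\mathcal B^0$ with probability tending to one.

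### 3.2 Least squares loss function

The condition on the errors now reads as follows.

**(A4)** The $\varepsilon_i$ are i.i.d. and centred with finite variance.

Let $\widehat\beta_{LS}$ minimize $\sum_i(Y_i-x_i^\top\beta)^2+n\lambda_nT(\beta)$. This loss is curved everywhere, so no restriction beyond $gp\le n$ is needed.

**Theorem 3.10.** *Under (A2) and (A4),*
$$\mathbb E\|\widehat\beta_{LS}-\beta^0\|_2^2\le C\big(g/n+s\lambda_n^2\big).$$
*If $\mathbb E\varepsilon_1^6<\infty$, the right-hand side can be replaced by $Ca_n^2$.*

## 4 Examples and application

### 4.1 Examples

*Bounded $g$.* Here $d_n=O(\lambda_n+n^{-1/2})$, so Theorem 3.3 of CMW holds as stated.

*Diverging $g$.* For any $b_n$, the choice $\lambda_n=b_ng^{-1/4}$ satisfies $\lambda_n/b_n\to0$, while $d_n/b_n\to\infty$. The statement therefore fails however slowly $g$ tends to infinity.

*Small tuning parameters.* If $\lambda_n=O(n^{-1/2})$, then $d_n$ is of order $g/\sqrt n$. With the rate $b_n=(n^{-1}\log n)^{1/2}$ suggested in CMW, (4) holds for all models exactly when $g=O(\sqrt{\log n})$.

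*The best tuning parameter.* Let $\lambda_n^*=g^{1/4}n^{-1/2}$. The first term of $d_n$ for $\lambda_n\ge\lambda_n^*$, and the second for $\lambda_n\le\lambda_n^*$, show that $d_n\ge\frac12g^{3/4}n^{-1/2}$. This order is attained at $\lambda_n^*$. So (4) can hold for all models, with suitable $\lambda_n$ and $b_n$, exactly when $g=o(n^{2/3})$.

### 4.2 Application to the simulations of CMW

The simulations in CMW report the error per coordinate, $r^{-1}\|\widehat\beta-\beta^0\|_1$. For least squares, Theorem 3.10 shows that this quantity is $O_{\mathbb P}(n^{-1/2}+\lambda_n)$. It is thus $o_{\mathbb P}(b_n)$ under their hypotheses, for every $g\le n/p$.

The unnormalized error behaves differently. For the fused quantile estimator with Gaussian errors and two different groups, their Table 1 gives $0.12$, $0.07$ and $0.05$ at $g=n=20$, $100$ and $200$. The corresponding $L_1$ errors are about $2.4$, $7$ and $10$. This is only an illustration, since square Gaussian designs do not satisfy (A1) and (A2).

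## 5 Proofs

We write $\lambda=\lambda_n$ and $\Delta=\widehat\beta-\beta^0$. Integrating the derivative of $\rho_\tau$ gives
$$\ell(e,t)=\int_0^t(1_{\{e\le v\}}-\tau)\,dv,\qquad\varphi(t)=\int_0^t\big(F(v)-F(0)\big)\,dv. \tag{5}$$

**Proof of Theorem 3.1.** Add $a\mathbf 1$ to $\beta$. The penalty does not change. By (3), the first residual decreases by $na$ and the other residuals do not change. The loss is minimal only at zero, so the first residual vanishes at every minimizer. This means that $\mathbf 1^\top\Delta=\varepsilon_1$. ∎

**Proof of Lemma 3.3.** Let $(\varepsilon_i')$ be an independent copy of $(\varepsilon_i)$, and take the signs independent of both. By (5), $D_i(t)=\ell(\varepsilon_i',t)-\ell(\varepsilon_i,t)$ is 1-Lipschitz. By Jensen's inequality, the left-hand side in the lemma is at most
$$\mathbb E\sup_u\Big\{\Phi(u)+\sum_iD_i(x_i^\top u)\Big\}=\mathbb E\sup_u\Big\{\Phi(u)+\sum_i\sigma_iD_i(x_i^\top u)\Big\}.$$
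The equality holds because exchanging $\varepsilon_i$ and $\varepsilon_i'$ changes the sign of $D_i$. For any bounded function $B$ on $\mathcal K$,
$$\begin{aligned}
\sum_{\sigma=\pm1}\sup_u\{B(u)+\sigma D_i(x_i^\top u)\}&\le\sup_{u,u'}\{B(u)+B(u')+|x_i^\top(u-u')|\}\\
&=\sum_{\sigma=\pm1}\sup_u\{B(u)+\sigma x_i^\top u\},
\end{aligned}$$
where the absolute value is removed by the symmetry between $u$ and $u'$. Conditioning on everything except $\sigma_i$, we can therefore replace $D_i(x_i^\top u)$ by $x_i^\top u$ without decreasing the expectation. Do this for $i=1,\dots,n$ in turn. ∎

**Proof of Lemma 3.4.** (i) Drop $\lambda T(u)$ and complete the square: $S(\lambda)\le\mathbb E\|\xi\|_2^2/(4c)\le Cg/n$, by (A2).

(ii) For a unit vector $h$ we have $\sum_i(x_i^\top h)^2\le M_0n$. Expanding the powers of $h^\top\xi$, in which all terms with an unrepeated index have mean zero, gives
$$\mathbb E(h^\top\xi)^2\le Cn^{-1},\qquad\mathbb E(h^\top\xi)^6\le Cn^{-3}. \tag{6}$$
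We use nothing else about $\xi$. Since $\|y\|_q\ge\|y\|_1/p$ on $\mathbb R^p$, the supremum is at most a sum of $p$ suprema, one for each component, with $\lambda/p$ in place of $\lambda$. So we may take $p=1$. By (i), we may also assume $n\lambda^2\ge2$. Choose $m=2^J$ with $n\lambda^2/2<m\le n\lambda^2$.

For $0\le k\le J$, cut $\{1,\dots,g\}$ into consecutive cells of length $2^k$, the last one possibly shorter. To each cell of level $k\ge1$ that consists of two cells of level $k-1$, attach a Haar vector. This is a unit vector supported on the cell, constant on each of the two parts, and with sum zero. There are at most $2g/2^k$ Haar vectors of level $k$. Together with the normalized indicators of the at most $1+g/m$ cells of level $J$, the Haar vectors form an orthonormal basis of $\mathbb R^g$.

A Haar vector $h$ of level $k$ has sum zero and $\|h\|_1\le2^{k/2}$. Thus $|h^\top u|$ is at most $2^{k/2}$ times the variation of $u$ on its cell, and
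$$\sum_{h\text{ of level }k}|h^\top u|\le2^{k/2}\,T(u).$$
Give these vectors the threshold $\theta_h=\theta_k=\frac1{10}n^{-1/2}(m/2^k)^{1/3}$, and give the indicators the threshold $\theta_h=0$. Since $\sum_{k\le J}2^{k/6}\le10\,m^{1/6}$, we have $\sum_k2^{k/2}\theta_k\le\sqrt{m/n}\le\lambda$. Hence $\lambda T(u)\ge\sum_h\theta_h|h^\top u|$.

Now maximize over each coordinate $h^\top u$ separately, and use (6) together with $(|y|-\theta)_+^2\le y^6/\theta^4$:
$$\begin{aligned}
S(\lambda)\le\frac1{4c}\sum_h\mathbb E\big(|h^\top\xi|-\theta_h\big)_+^2
&\le\frac Cn\Big[1+\frac gm+\sum_{k=1}^J\frac g{2^k}\Big(\frac{2^k}m\Big)^{4/3}\Big]\\
&\le\frac Cn\Big(1+\frac gm\Big).
\end{aligned}$$
As $m\ge(1+n\lambda^2)/4$, this is the claim. ∎

**Proof of Theorem 3.5.** Let $\mathcal K=\{u:\|u\|_1\le\kappa/C_0\}$ and $c=f_0m_0/6$. On $\mathcal K$ we have $|x_i^\top u|\le\kappa$ by (A1). So (5), (A3′) and (A2) give
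$$\frac1n\sum_i\varphi(x_i^\top u)\ge\frac{f_0}{2n}\sum_i(x_i^\top u)^2\ge3c\|u\|_2^2. \tag{7}$$
For every $u$ we have $\sum_{j\in\mathcal B^0}\|u_j-u_{j-1}\|_q\le2\sqrt{ps}\,\|u\|_2$. The triangle inequality then yields
$$\begin{aligned}
\lambda\big[T(\beta^0+u)-T(\beta^0)\big]&\ge\lambda T(u)-4\lambda\sqrt{ps}\,\|u\|_2\\
&\ge\lambda T(u)-c\|u\|_2^2-4ps\lambda^2/c.
\end{aligned} \tag{8}$$

Let $\widehat u$ be the point of the segment $[0,\Delta]$ that lies in $\mathcal K$ and is farthest from $0$. By convexity, $Q_n(\beta^0+\widehat u)\le Q_n(\beta^0)$. Inserting (7) and (8) into this inequality gives
$$c\|\widehat u\|_2^2\le\frac{4ps\lambda^2}c+\sup_{u\in\mathcal K}\Big\{\frac1n\sum_i\big[\varphi(x_i^\top u)-\ell(\varepsilon_i,x_i^\top u)\big]-\lambda T(u)-c\|u\|_2^2\Big\}. \tag{9}$$
By Lemma 3.3, the supremum has expectation at most $S(\lambda)$, computed with random signs. Lemma 3.4 then gives $\mathbb E\|\widehat u\|_2^2\le Ca_n^2$.

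Consequently $\|\widehat u\|_1\le\sqrt{gp}\,\|\widehat u\|_2=O_{\mathbb P}(\sqrt g\,a_n)=o_{\mathbb P}(1)$. With probability tending to one, $\widehat u$ is therefore interior to $\mathcal K$, and then $\widehat u=\Delta$. ∎

**Proof of Theorem 3.6.** (i) If $\lambda\ge n^{-1/2}$, then $\sqrt{g/n}\le\lambda\sqrt g$. Otherwise $\sqrt{g/n}\le2g/(\sqrt n+n\lambda)$. Hence $\sqrt g\,a_n=O(d_n)=O(b_n)$, and Theorem 3.5 applies.

(ii) Fix an error law satisfying (A3) whose density equals $1$ near zero. To *replicate* a matrix with $G\le n$ rows means to repeat each row $k=\lfloor n/G\rfloor$ times and to complete the design with zero rows. Then $n/2\le kG\le n$.

We apply (4) to three models, all with design entries bounded by $2$. In each of them, $\max_i|x_i^\top\Delta|<\delta_n:=\sqrt{b_n}$ with probability tending to one. We take $n$ large and work on this event. Three facts will be used.

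*Optimality.* There are $\zeta\in\partial T(\widehat\beta)$ and $w_i\in\partial\rho_\tau(\varepsilon_i-x_i^\top\Delta)$ such that
$$\sum_iw_ix_i=n\lambda\zeta,\qquad|\zeta^\top v|\le T(v)\ \text{ for all }v. \tag{10}$$
In particular, $\zeta^\top\mathbf 1=0$.

*Linearization.* Put $\psi_i=\tau-1_{\{\varepsilon_i\le0\}}$. If $A$ is a set of $k$ observations sharing the row $x$, then
$$W_A:=\sum_{i\in A}w_i=\sum_{i\in A}\psi_i-k\,x^\top\Delta+R_A,\qquad|R_A|\le R_A^*,\qquad\mathbb E(R_A^*)^2\le Ck\delta_n. \tag{11}$$
Indeed, $w_i$ lies between $\tau-1_{\{\varepsilon_i\le x^\top\Delta\}}$ and $\tau-1_{\{\varepsilon_i<x^\top\Delta\}}$, so we can take
$$R_A^*=\sup_{|t|\le\delta_n}\Big|\sum_{i\in A}\big(1_{\{\varepsilon_i\le t\}}-1_{\{\varepsilon_i\le0\}}-t\big)\Big|.$$
For $0\le t\le\delta_n$, the sum divided by $1-t$ is a martingale with variance $kt/(1-t)$, as for the uniform empirical process. Doob's $L_2$ inequality gives the moment bound. Negative $t$ are handled by reflection.

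*Anti-concentration.* Let $Z_1,\dots,Z_L$ be linear forms in the $\psi_i$ whose coefficient vectors all have Euclidean length $\nu$. With $\eta=(\tau(1-\tau))^{3/2}/4$,
$$\mathbb P\Big[\sum_a|Z_a|\ge\eta L\nu\Big]\ge\eta^2. \tag{12}$$
Indeed, $\mathbb EZ_a^2=\tau(1-\tau)\nu^2$ and $\mathbb EZ_a^4\le3\nu^4$. Hölder's inequality gives $\mathbb E|Z_a|\ge(\mathbb EZ_a^2)^{3/2}(\mathbb EZ_a^4)^{-1/2}\ge2\eta\nu$. Also, $V=\sum_a|Z_a|$ satisfies $\mathbb EV^2\le L^2\nu^2$. Now apply the Paley–Zygmund inequality $\mathbb P[V\ge\mathbb EV/2]\ge(\mathbb EV)^2/(4\mathbb EV^2)$.

*Step 1: $\sqrt{g/n}=O(b_n)$.* Replicate $H_g$, take $\beta^0=0$, and let $A$ index the copies of the first row. Multiplying (10) by $\mathbf 1$ and using (3) gives $W_A=0$. By (11),
$$k\,\mathbf 1^\top\Delta=\sum_{i\in A}\psi_i+o_{\mathbb P}(\sqrt k).$$
By (12) with $L=1$, we have $\|\Delta\|_1\ge\eta/(2\sqrt k)\ge\frac\eta2\sqrt{g/n}$ with probability at least $\eta^2-o(1)$. Together with (4), this proves the claim. In particular, $g=o(n)$.

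*Step 2: $\lambda\sqrt g=O(b_n)$.* Put $g'=g-1$ and $\beta^0=(0,1,\dots,1)^\top$. Give a set $B$ of $\lfloor n/2\rfloor$ observations the row $(1,\mathbf 1^\top/\sqrt{g'})$. On the other observations, replicate the matrix $(0\mid H_{g'})$. Let $A$ index the $k$ copies of its first row, so that $n/4\le kg'\le n$. For $u=(u_1,u')\in\mathbb R\times\mathbb R^{g'}$,
$$\frac1n\sum_i(x_i^\top u)^2=\frac{|B|}n\Big(u_1+\frac{\mathbf 1^\top u'}{\sqrt{g'}}\Big)^2+\frac{kg'}n\|u'\|_2^2.$$
Thus (A2) holds with $m_0=1/12$ and $M_0=3$.

With probability tending to one, $\|\Delta\|_1<1$. Then $\widehat\beta_2>\widehat\beta_1$, so $\zeta_1=-1$. Multiplying (10) by $e_1$ and by $\mathbf 1-e_1$ gives
$$W_B=-n\lambda,\qquad g'W_A+\sqrt{g'}\,W_B=n\lambda.$$
Hence $W_A\ge n\lambda/\sqrt{g'}\ge k\lambda\sqrt{g'}$. On the other hand, (11), (4) and Step 1 give $W_A/k=O_{\mathbb P}(k^{-1/2}+b_n)=O_{\mathbb P}(b_n)$. Since $g\le2g'$, the claim follows.

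*Step 3: $g/(\sqrt n+n\lambda)=O(b_n)$.* Let $m=\lceil64n\lambda^2/\eta^2\rceil$. If $m>g$, then $g/(n\lambda)\le(8/\eta)\sqrt{g/n}$ and Step 1 suffices. For such $n$, keep the model of Step 1.

For the other $n$, put $L=\lfloor g/m\rfloor$, $N=\lceil g/m\rceil\le2L$ and $G=Nm\le2g\le n$. Let $M$ consist of the first $g$ columns of $H_N\otimes H_m$, so that $M^\top M=GI$. Replicate $M$ and take $\beta^0=0$.

For $a\le L$, let $v_a$ be the indicator of $\{(a-1)m+1,\dots,am\}$. By (3), $Mv_a=m(H_Ne_a)\otimes e_1$. All these vectors are therefore supported on the same $N$ rows of $M$. Let $A_1,\dots,A_N$ index the copies of these rows.

The forms $Z_a=\sum_i\psi_ix_i^\top v_a$ have $\nu^2=kGm\ge nm/2$, and the choice of $m$ gives $2n\lambda\le\eta\nu/2$. The vector $v=\sum_a\operatorname{sign}(Z_a)v_a$ satisfies $\|v\|_\infty\le1$, $T(v)\le2L$ and $\|Mv\|_2\le G$. By (10), (11) and the Cauchy–Schwarz inequality,
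$$\frac{\eta L\nu}2\ge n\lambda T(v)\ge\sum_iw_ix_i^\top v\ge\sum_a|Z_a|-kG\,v^\top\Delta-G\Big(\sum_{l=1}^N(R^*_{A_l})^2\Big)^{1/2}.$$
The last term has second moment at most $CG^2Nk\delta_n=CN^2\nu^2\delta_n$, so it is $o_{\mathbb P}(L\nu)$. Moreover, $kG\,v^\top\Delta\le n\|\Delta\|_1$. By (12), with probability at least $\eta^2-o(1)$,
$$\|\Delta\|_1\ge\frac{\eta L\nu}{4n}\ge\frac{\eta\,g}{8\sqrt{2nm}}.$$
Since $nm\le C(\sqrt n+n\lambda)^2$, the claim follows from (4).

Steps 2 and 3 together give $d_n=O(b_n)$. ∎

**Proof of Corollary 3.7.** Let $\bar\omega=\max_{j\in\mathcal B^0}\omega_j$, with $\bar\omega=0$ if $s=0$. The increment of the weighted penalty from $\beta^0$ to $\beta^0+u$ is at least $-2\bar\omega\sqrt{ps}\,\|u\|_2$. Hence (9) holds with $\bar\omega^2\lambda^2$ in place of $\lambda^2$ and with the term $\lambda T(u)$ deleted.

The supremum does not involve the weights, and it is nonnegative. By Lemmas 3.3 and 3.4(i), it is $O_{\mathbb P}(g/n)$. So $\|\widehat u\|_1=O_{\mathbb P}(g/\sqrt n+\lambda\sqrt{gs})$, and we conclude as for Theorem 3.5. ∎

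**Proof of Theorem 3.8.** Let $\widetilde\beta=H_n^{-1}Y$, which has zero residuals. For every $u$,
$$T(u)\le2\|u\|_1\le2\sqrt n\,\|u\|_2=2\|H_nu\|_2\le2\|H_nu\|_1.$$
Moving from $\widetilde\beta$ to $\widetilde\beta+u$ increases the loss by at least $\tau_*\|H_nu\|_1$. It decreases the penalty term by at most $\tau_*T(u)/4\le\tau_*\|H_nu\|_1/2$. So $\widetilde\beta$ is the unique minimizer. Each difference $\widetilde\beta_j-\widetilde\beta_{j-1}$ is a nonconstant affine function of the errors, and is therefore almost surely nonzero. ∎

**Proof of Theorem 3.10.** Put $c=m_0/3$ and $\xi=2n^{-1}\sum_i\varepsilon_ix_i$. By (A2), the increment of the sum of squares from $\beta^0$ to $\beta^0+u$ is at least $n(3c\|u\|_2^2-\xi^\top u)$. Together with (8), this gives
$$c\|\widehat\beta_{LS}-\beta^0\|_2^2\le\frac{4ps\lambda^2}c+\sup_u\big\{\xi^\top u-\lambda T(u)-c\|u\|_2^2\big\}.$$
Take expectations and apply Lemma 3.4 with $\sigma_i=2\varepsilon_i$. ∎
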